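# A Short Proof of an Excess Risk Bound for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When several linear classifiers share a preprocessor, the data from each task help in learning the others. Maurer [6] quantified this with Rademacher averages. Tewari [10, Theorem 3] considered strongly convex Lipschitz losses and bounded the excess risk by the fixed point of a local Rademacher average. His argument invokes the main theorem of Bartlett, Bousquet and Mendelson [1], which combines Talagrand's concentration inequality with symmetrization and peeling, and then applies the contraction principle. Later treatments also rest on concentration of suprema. Yousefi et al. [13] derive a multi-task Talagrand inequality from a logarithmic Sobolev inequality. Kanade, Rebeschini and Vaškevičius [3] treat a single task with an exponential Efron–Stein inequality.

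We give a proof that needs none of these tools. A single induction on the sample points (Lemma 2), driven by Jensen's inequality, does the work of concentration, symmetrization and contraction. The excess risk bound then follows from convexity and Markov's inequality.

The statement in [10] needs a correction. Its Rademacher average shares each sign among all the tasks, and with that definition the bound is false in general (Appendix A). We prove both natural repairs.

- With an independent sign for each example, as in [6, 13], the bound holds in full and one of its terms can be dropped (Theorem 3). Up to constants, a bound of this form appears in [13]. Our contribution is the proof.
- With shared signs, the bound holds as printed if the inputs are centered. In general it holds with one additional term, which cannot be omitted (Corollary 4).

Lemma 2 is an analogue for bounded variables of Vitale's Gaussian inequality [12]. The closest earlier result we know is due to Grünwald and Mehta [2], who bound the same kind of exponential moment, a Shtarkov integral, by a Rademacher average using Talagrand's inequality. Several of our steps have precedents. Klein and Rio [4] use compensated processes and average over the law of the maximizer, within the entropy method. The induction follows the pattern of Maurey [7], which Samson [9] developed for empirical processes. The last step of the base case is the two-point comparison behind the contraction principle [5]. Localization along a segment is a standard device for convex losses; see van de Geer [11]. For the relation between Shtarkov integrals and Vitale's setting, see Mourtada [8].

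We now describe the setting. There are $m$ tasks with $n$ examples each, and $N=mn$. The examples $(X_i^l,Y_i^l)$ are independent, and those of task $l$ are copies of $(X^l,Y^l)$. Labels are $\pm1$. Inputs lie in the unit ball of a Hilbert space $H$, taken separable so that the suprema below are measurable.

A multi-classifier $(\mathbf v,T)$ consists of vectors with $\|v_l\|\le1$ and a symmetric operator with $\|T\|_{HS}\le t$. On task $l$ it predicts $\langle TX^l,v_l\rangle=\langle X^l,Tv_l\rangle$, so we identify it with $w=(Tv_1,\dots,Tv_m)\in H^m$. As in [10], the set $W$ of admissible $w$ is assumed convex. All predictions lie in $[-t,t]$.

The loss $\phi(a,y)$ is convex in $a$. It satisfies the following for some $C,L>0$, all $a,b\in[-t,t]$ and both labels $y$.

**Assumption 1.** $\dfrac{\phi(a,y)+\phi(b,y)}2-\phi\Big(\dfrac{a+b}2,y\Big)\ge C(a-b)^2$.

**Assumption 2.** $|\phi(a,y)-\phi(b,y)|\le L|a-b|$.

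By Assumption 2, the left side of Assumption 1 is at most $L|a-b|/2$. Hence
$$|a-b|\le \frac L{2C}\qquad\text{for all } a,b\in[-t,t].\tag{1}$$
The assumptions are written on all of $\mathbb R$ in [10]. The same calculation shows that no loss satisfies both of them there, so we impose them only on the range of the predictions.

The risk and the empirical risk are
$$R(w)=\frac1m\sum_l\mathbb E\,\phi(\langle X^l,w_l\rangle,Y^l),\qquad \hat R(w)=\frac1N\sum_{i,l}\phi(\langle X_i^l,w_l\rangle,Y_i^l).$$
Assume that they attain their minima over $W$ at $w^*$ and $\hat w$, respectively. Put
$$\mathcal E(w)=R(w)-R(w^*),\qquad D(w)=\frac1m\sum_l\mathbb E\langle X^l,w_l-w_l^*\rangle^2 .$$
Let $\sigma_i^l$ and $\sigma_i$ be independent uniform signs, independent of the data. The local Rademacher averages with independent and with shared signs are
$$\mathfrak R(s)=\mathbb E\sup_{D(w)\le s}\frac1N\sum_{i,l}\sigma_i^l\langle X_i^l,w_l-w_l^*\rangle,\qquad
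\bar{\mathfrak R}(s)=\mathbb E\sup_{D(w)\le s}\frac1N\sum_{i,l}\sigma_i\langle X_i^l,w_l-w_l^*\rangle ,$$
where $w$ ranges over $W$. Subtracting $w^*$ does not affect either quantity, because the signs have mean zero.

In this notation, Theorem 3 of [10] concerns a sub-root function $\psi$ with
$$\psi(r)\ge\frac{L^3}{2Cm}\,\bar{\mathfrak R}\Big(\frac{mr}{L^2}\Big).\tag{2}$$
It asserts that for $x>0$ and positive $r\ge\psi(r)$, with probability at least $1-e^{-x}$,
$$\mathcal E(\hat w)\le\frac{c_1C}{L^2}\,mr+\Big(c_2Lt+\frac{c_3L^2}{Cm}\Big)\frac xn ,\tag{3}$$
where $c_1,c_2,c_3$ are universal constants.

## 2 Results for Excess Risk

We first record two standard consequences of the convexity of $W$. They correspond to Lemmas 2 and 4 of [10].

**Lemma 1.** *(a) For every $w\in W$, $\mathcal E(w)\ge2CD(w)$.*

*(b) If $s\ge\rho>0$, then $\mathfrak R(s)\le\sqrt{s/\rho}\;\mathfrak R(\rho)$. The same holds for $\bar{\mathfrak R}$.*

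*Proof.* (a) By the optimality of $w^*$ and Assumption 1,
$$R(w^*)\le R\Big(\frac{w+w^*}2\Big)\le \frac{R(w)+R(w^*)}2-CD(w).$$
(b) The map $w\mapsto w^*+\sqrt{\rho/s}\,(w-w^*)$ sends $\{D\le s\}$ into $\{D\le\rho\}$, and it multiplies each Rademacher sum by $\sqrt{\rho/s}$. □

The next lemma says that Chernoff's method applies uniformly over a class, at the cost of a Rademacher average. The offset $u$ is there to carry the induction.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be independent random variables, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of them. For $w$ in a finite nonempty set $U$, let $g_k(w,\cdot)$ and $h_k(w,\cdot)$ be bounded measurable functions such that, for all $k,w,w',z$,*
$$|g_k(w,z)|\le\tfrac12,\qquad |g_k(w,z)-g_k(w',z)|\le|h_k(w,z)-h_k(w',z)|.$$
*Put $f_k(w,z)=g_k(w,z)-\log\mathbb Ee^{g_k(w,Z_k)}$. Then for every $u:U\to\mathbb R$,*
$$\log\mathbb E\exp\max_{w\in U}\Big[u(w)+\sum_kf_k(w,Z_k)\Big]\le\mathbb E\max_{w\in U}\Big[u(w)+2e\sum_k\sigma_kh_k(w,Z_k)\Big].$$

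*Proof.* Suppose first that $N=1$, and drop the index $k$. Let
$$F(z)=\max_w\,[u(w)+f(w,z)],\qquad M=\mathbb Ee^{F(Z)}.$$
Any two values of $F$ differ by at most $1$. So $p=e^{F(Z)}/M$ satisfies $\mathbb Ep=1$ and $p\le e$.

For fixed $v\in U$, the gap $\delta_v=F(Z)-u(v)-f(v,Z)$ is nonnegative. Since $\mathbb Ee^{f(v,Z)}=1$, Jensen's inequality for the density $p$ gives
$$e^{u(v)}=M\,\mathbb E[p\,e^{-\delta_v}]\ge M\exp(-\mathbb E[p\,\delta_v])\ge M\exp(-e\,\mathbb E\delta_v).$$
That is,
$$\log M\le u(v)+e\,\mathbb E\delta_v.\tag{4}$$

Let $Z'$ be an independent copy of $Z$. Let $w$ and $w'$ be the maximizers in $F(Z)$ and $F(Z')$, with ties broken by a fixed ordering of $U$. Then $w$ and $w'$ have the same law, and $w'$ is independent of $Z$. Take $v=w'$ in (4) and average over $Z'$. In
$$\delta_{w'}=u(w)-u(w')+f(w,Z)-f(w',Z),$$
the offsets and the logarithmic normalizers cancel in expectation. Therefore
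$$\begin{aligned}
\log M&\le\mathbb Eu(w')+e\,\mathbb E[g(w,Z)-g(w',Z)]\\
&\le\mathbb E\Big[\frac{u(w)+u(w')}2+e\,|h(w,Z)-h(w',Z)|\Big]\\
&\le\mathbb E\Big[\frac12\max_v\big(u(v)+2e\,h(v,Z)\big)+\frac12\max_v\big(u(v)-2e\,h(v,Z)\big)\Big].
\end{aligned}$$
For the last step, use whichever of $w,w'$ has the larger value of $h(\cdot,Z)$ in the first maximum, and the other in the second. This proves the case $N=1$.

For $N>1$, let $S=(Z_1,\dots,Z_{N-1})$ and $V=(Z_N,\sigma_N)$, and put
$$G=\max_w\Big[u(w)+\sum_{k<N}f_k(w,Z_k)+2e\,\sigma_Nh_N(w,Z_N)\Big].$$
Apply the case $N=1$ to $Z_N$ with $S$ fixed. It bounds the left side of the lemma by $\log\mathbb E_S\exp(\mathbb E_VG)$. With $A=\log\mathbb E_Se^G$, Jensen's inequality gives $\mathbb E_S\exp\mathbb E_V(G-A)\le\mathbb E_V\mathbb E_Se^{G-A}=1$, so
$$\log\mathbb E_S\exp(\mathbb E_VG)\le\mathbb E_V\log\mathbb E_Se^{G}.$$
For each fixed $V$, now apply the induction hypothesis with the offset $u+2e\,\sigma_Nh_N(\cdot,Z_N)$. □

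**Theorem 3.** *In the setting of Section 1, let $r>0$ satisfy $r\ge\frac{L^3}{2Cm}\mathfrak R(mr/L^2)$. Then for every $x>0$, with probability at least $1-e^{-x}$,*
$$\mathcal E(\hat w)\le\frac{240\,C}{L^2}\,mr+\frac{4L^2}{Cm}\cdot\frac xn .$$
*In particular, if $\psi$ satisfies (2) with $\mathfrak R$ in place of $\bar{\mathfrak R}$, then (3) holds for every positive $r\ge\psi(r)$, with $c_1=240$, $c_2=0$ and $c_3=4$.*

*Proof.* Set
$$\rho=\frac{mr}{L^2},\qquad\lambda=\frac C{L^2},\qquad\varepsilon=240\,C\rho+\frac{4x}{\lambda N}.$$
The hypothesis reads $L\mathfrak R(\rho)\le2C\rho$, and we must show that $\mathbb P(\mathcal E(\hat w)>\varepsilon)\le e^{-x}$.

Let $U=\{w\in W:\mathcal E(w)=\varepsilon\}$. If $\mathcal E(\hat w)>\varepsilon$, then by continuity the segment from $w^*$ to $\hat w$ meets $U$. By convexity, $\hat R\le\hat R(w^*)$ on that segment. So it suffices to bound the probability that some $w\in U$ has $\hat R(w)\le\hat R(w^*)$. We may assume that $U$ is nonempty.

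Index the examples by $k=(i,l)$, and suppress the argument $Z_k=(X_i^l,Y_i^l)$. Define
$$g_k(w)=\lambda\big[\phi(\langle X_i^l,w_l^*\rangle,Y_i^l)-\phi(\langle X_i^l,w_l\rangle,Y_i^l)\big],\qquad h_k(w)=\lambda L\langle X_i^l,w_l-w_l^*\rangle .$$
Assumption 2 gives the increment condition of Lemma 2. Together with (1), it also gives $|g_k|\le|h_k|\le\frac12$.

On $U$ we have $D\le\varepsilon/(2C)$ by Lemma 1(a). Since $e^a\le1+a+a^2$ for $|a|\le1$, every $w\in U$ satisfies
$$\sum_k\log\mathbb Ee^{g_k(w)}\le\sum_k\big(\mathbb Eg_k(w)+\mathbb Eh_k(w)^2\big)=-\lambda N\varepsilon+\lambda^2L^2ND(w)\le-\frac{\lambda N\varepsilon}2 .$$
If also $\hat R(w)\le\hat R(w^*)$, then $\sum_kg_k(w)\ge0$, and hence $\sum_kf_k(w)\ge\lambda N\varepsilon/2$.

Apply Lemma 2 with $u=0$. It extends to the present $U$ by monotone convergence along a countable dense subset, since $f_k$ is continuous in $w$. Markov's inequality then gives
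$$\mathbb P(\mathcal E(\hat w)>\varepsilon)\le e^{-\lambda N\varepsilon/2}\;\mathbb E\exp\sup_{w\in U}\sum_kf_k(w)\le\exp\Big(-\lambda N\Big[\frac\varepsilon2-2eL\,\mathfrak R\Big(\frac\varepsilon{2C}\Big)\Big]\Big).$$
Finally, $\varepsilon/(2C)\ge\rho$, so Lemma 1(b) and the hypothesis yield
$$2eL\,\mathfrak R\Big(\frac\varepsilon{2C}\Big)\le2e\sqrt{2C\rho\,\varepsilon}\le\frac\varepsilon4+8e^2C\rho\le\frac\varepsilon4+60\,C\rho .$$
The square bracket is therefore at least $\varepsilon/4-60C\rho=x/(\lambda N)$. □

Substituting $r=r^*/m$ gives the fixed point form, corresponding to Corollary 5 of [10]. If $r^*>0$ is a fixed point of $r\mapsto\frac{L^3}{2C}\mathfrak R(r/L^2)$, then with probability at least $1-e^{-x}$,
$$\mathcal E(\hat w)\le \frac{240\,C}{L^2}\,r^*+\frac{4L^2x}{Cmn}.$$

Shared signs require only a comparison of the two averages.

**Corollary 4.** *In the setting of Section 1, let $d$ be the number of tasks with $\mathbb EX^l\ne0$. Suppose that $\psi$ satisfies (2), and let $r>0$ satisfy $r\ge\psi(r)$. Then for every $x>0$, with probability at least $1-e^{-x}$,*
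$$\mathcal E(\hat w)\le\frac{1920\,C}{L^2}\,mr+\frac{L^2}{Cm}\cdot\frac{4x+120\,d}n .$$
*In particular, (3) holds as printed if the inputs are centered. For arbitrary inputs it holds whenever $x\ge\min\{d,\,L/(Ct)\}$.*

*Proof.* We claim that for every $s>0$,
$$\mathfrak R(s)\le2\bar{\mathfrak R}(s)+\sqrt{ds/N}.\tag{5}$$
Write $\mu_l=\mathbb EX^l$ and $\Delta=w-w^*$, and take all suprema over $D(w)\le s$. Split each input as $X_i^l=(X_i^l-\mu_l)+\mu_l$.

For the centered part, let $\tilde X$ be an independent copy of the inputs. The differences $X_i^l-\tilde X_i^l$ are independent and symmetric, so multiplying them by either family of signs leaves their joint law unchanged. By Jensen's inequality,
$$\begin{aligned}
\mathbb E\sup\sum_{i,l}\sigma_i^l\langle X_i^l-\mu_l,\Delta_l\rangle
&\le\mathbb E\sup\sum_{i,l}\sigma_i^l\langle X_i^l-\tilde X_i^l,\Delta_l\rangle\\
&=\mathbb E\sup\sum_{i,l}\sigma_i\langle X_i^l-\tilde X_i^l,\Delta_l\rangle\le2N\bar{\mathfrak R}(s).
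\end{aligned}$$
For the means, note that $\sum_l\langle\mu_l,\Delta_l\rangle^2\le mD(w)\le ms$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup\sum_{i,l}\sigma_i^l\langle\mu_l,\Delta_l\rangle\le\sqrt{ms}\;\mathbb E\Big(\sum_{l:\,\mu_l\ne0}\Big(\sum_i\sigma_i^l\Big)^2\Big)^{1/2}\le\sqrt{dsN}.$$
Adding the two bounds proves (5).

Now put $\rho=mr/L^2$, so that $L\bar{\mathfrak R}(\rho)\le2C\rho$, and take $s=8\rho+L^2d/(2C^2N)$. By (5), Lemma 1(b) and the inequality $(a+b)^2\le2a^2+2b^2$,
$$L\mathfrak R(s)\le2C\sqrt s\,\Big(2\sqrt\rho+\frac L{2C}\sqrt{d/N}\Big)\le2Cs .$$
Theorem 3, with $L^2s/m$ in place of $r$, gives the stated bound.

The term $L^2d/(Cmn)$ is at most $L^2x/(Cmn)$ when $x\ge d$. It is at most $Ltx/n$ when $x\ge L/(Ct)$, because $d\le m$. This proves the final assertions. □

## Appendix A

We show that (2) does not imply (3) for uncentered inputs, whatever the universal constants. The step of [10] that fails is the use of scalar contraction: the average loss over the tasks is not a function of the average prediction.

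Let $H=\mathbb R$, let $m$ be even, and let $t=1/\sqrt n$. Every input equals $1$, and the labels are independent uniform signs. Take $\phi(a,y)=(a-y)^2$, which satisfies both assumptions with $C=1/4$ and $L=4$. Let $T$ be multiplication by $t$, and let
$$W=\{w\in[-t,t]^m:\ w_{2j}=-w_{2j-1}\text{ for }1\le j\le m/2\}.$$
This set is convex. It is also symmetric, as [10] requires.

Every $w\in W$ has $\sum_lw_l=0$, so $\bar{\mathfrak R}$ vanishes identically. For any $r>0$, the sub-root function $\psi(s)=\sqrt{rs}$ therefore satisfies (2) and has fixed point $r$.

Here $w^*=0$ and $\mathcal E(w)=\frac1m\sum_lw_l^2$. The empirical minimizer has $\hat w_{2j-1}$ equal to the projection onto $[-t,t]$ of
$$\xi_j=\frac1{2n}\sum_{i=1}^n\big(Y_i^{2j-1}-Y_i^{2j}\big).$$
The $\xi_j$ are independent, and each is an average of $2n$ independent signs. By the law of large numbers, as $m\to\infty$,
$$n\,\mathcal E(\hat w)=\frac2m\sum_{j=1}^{m/2}\min(n\xi_j^2,1)\longrightarrow\kappa_n:=\mathbb E\min(n\xi_1^2,1)$$
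in probability. By the central limit theorem, $\kappa_n\to\kappa:=\mathbb E\min(\gamma^2/2,1)>0$, where $\gamma$ is standard normal.

On the other hand, at $x=1$, the right side of (3) multiplied by $n$ equals
$$\frac{c_1mnr}{64}+\frac{4c_2}{\sqrt n}+\frac{64c_3}m .$$
Choose $n$ large, then $m$ large, and then $r$ small. This expression is then below $\kappa/2$, while $n\,\mathcal E(\hat w)>\kappa/2$ with probability greater than $1/2$. Since $1/2>e^{-1}$, the bound (3) fails.

In this example $d=m$ and $L^2d/(Cmn)=64/n$, so the additional term in Corollary 4 has the same order as the excess risk.
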